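\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mechanism}{Mechanism $\mathcal{M}_\prec$}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{A Round-Robin Analysis of the Matching Mechanism for Fractional Hedonic Games with Simple Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flammini, Monaco and Zhang proved that, in fractional hedonic games with valuations in $\{0,1\}$, a maximum weight matching with fixed tie-breaking gives a strategyproof mechanism with approximation ratio $2$ for the social welfare. We give a short, self-contained proof. Number the members of a coalition of size $k$, and in round $t$ pair two of them when their numbers add up to $t$ modulo $k$. The fractional utility of each agent is exactly the average value of her partner over the rounds, and the approximation bound follows in one line. This step holds for all real valuations and uses no auxiliary lemma on matchings and no case distinction. Strategyproofness is proved for valuations in $\{0,1\}$ only. We also show that, with valuations in $\{-1,0,1\}$ and at least three agents, no deterministic strategyproof mechanism that always outputs a matching has a bounded ratio.
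\end{abstract}

\section{Introduction}

People who form teams, clubs or alliances care about who else belongs to them. Hedonic games \cite{DG80} capture this by letting the utility of an agent depend only on the members of her own coalition. In \emph{additively separable hedonic games} (ASHGs) she adds up the values she assigns to those members. In \emph{fractional hedonic games} (FHGs) \cite{ABBHOP19} she takes their average, counting herself with value zero.

When the values are private, a planner needs a partitioning rule under which lying does not pay. Flammini, Monaco and Zhang \cite{FMZ17} (see \cite{FKMZ21} for the journal version, with Kodric) studied how well such \emph{strategyproof} mechanisms can approximate the social welfare without payments. Their main positive result is Theorem~10 of \cite{FMZ17}, together with Lemma~9 there. It states that in FHGs with \emph{simple valuations}, that is, values in $\{0,1\}$, a maximum weight matching with fixed tie-breaking is strategyproof, has non-negative welfare, and achieves at least half of the optimum.

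\medskip
\noindent{\bf Our Contribution.}

We give a simpler proof of this result, for the same mechanism and every fixed tie-breaking order (Theorem~\ref{thm:main}). Earlier proofs of the ratio go through an inequality between the total weight of a coalition and the weight of its best matching. We use an identity instead: \emph{the fractional utility of an agent is the average value of her partner in a round-robin schedule in which she also meets herself}. Every round is a matching, so no round weighs more than the matching chosen by the mechanism. This is the entire argument for the ratio, and it works for arbitrary real valuations (Theorem~\ref{thm:apx}). Table~\ref{table} compares it with the original proof and with the simplest later one that we know.

The other substantial upper bound in \cite{FMZ17}, Theorem~6, concerns \emph{duplex valuations}, with values in $\{-1,0,1\}$. It is not correct as stated there, because its mechanism can be manipulated. In fact, with at least three agents, no deterministic mechanism that always outputs a matching is strategyproof with a bounded ratio on that class (Proposition~\ref{prop:duplex}). The proof of the main result does not depend on this observation.

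\begin{table}[h]
\centering
\begin{tabular}{|l|p{8.4cm}|}
\hline
Proof & Steps leading to the ratio $2$\\
\hline
\cite{FMZ17} & Take a maximum matching in each optimal coalition. Bound the edges to unmatched agents by an exchange argument, and the remaining edges by a decomposition into perfect matchings. Combine the estimates.\\
\hline
\cite{BRS25} & Pass to a symmetric game. Invoke the lemma that a graph on $k$ vertices has a matching with at least $1/k$ of its total weight. Apply it to each optimal coalition and join the matchings.\\
\hline
Here & Substitute $b=t-a$ in the definition of utility, and bound an average by a maximum.\\
\hline
\end{tabular}
\caption{Three proofs of the approximation bound.}
\label{table}
\end{table}

\noindent{\bf Related Work.}

Aziz et al.\ \cite{AGGMT15} showed that maximum weight matchings give ratio $2$ in symmetric FHGs with simple valuations, and ratio $4$ in symmetric FHGs with general weights. The analysis of \cite{FMZ17,FKMZ21} lowered the second bound to $2$. Ferraioli, Fomenko and Varricchio \cite{FFV25} obtain ratio $2$ from matchings, for general valuations, under a weaker incentive requirement.

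The closest work is the short proof of Bullinger, Romen and Schlenga \cite[Appendix~A]{BRS25}. They compare the optimum with an average of matchings inside its coalitions, and we keep that idea. Their proof rests on the folklore lemma quoted in Table~\ref{table}. One proof of this lemma decomposes a complete graph into perfect matchings, treating even and odd orders separately \cite[Lemma~1]{BR23}. Another draws a random matching of maximum size \cite[Lemma~2.5]{AS15}. Parity enters there too: as Demeulemeester and Peters observe \cite[Section~9.2]{DP24}, such a matching contains a given pair with probability $1/k$ for odd $k$, but $1/(k-1)$ for even $k$.

Our schedule is not new. It is the classical round-robin colouring of a complete graph, in which $\{a,b\}$ gets colour $a+b \bmod k$. What we add is the observation that, if it is used for every $k$ and the pairs $a=b$ are kept, it reproduces the fractional utility exactly, agent by agent. The folklore lemma, the parity distinction and the choice of a best matching in each coalition then drop out.

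Approximate mechanism design without money was put forward by Procaccia and Tennenholtz \cite{PT09}. Our strategyproofness proof is the tie-breaking argument of Dughmi and Ghosh \cite[Proposition~3.1]{DG10}, which \cite{FMZ17} also adapts. We write it as one chain of inequalities and claim no new idea in it.

\medskip
\noindent{\bf Paper organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} proves the approximation bound for general valuations, and Section~\ref{sec:simple} completes the proof of the main result. Section~\ref{sec:duplex} treats duplex valuations, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

Each agent $i\in N=\{1,\ldots,n\}$ has a valuation $v_i:N\to\mathbb{R}$ with $v_i(i)=0$. Valuations are \emph{general} if they are otherwise unrestricted, \emph{simple} if their values lie in $\{0,1\}$, and \emph{duplex} if their values lie in $\{-1,0,1\}$. An outcome is a partition $\CC$ of $N$ into coalitions, and $\CC^i$ is the coalition of $i$. Her utility in an FHG is
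\[
u_i(\CC)=\frac{1}{|\CC^i|}\sum_{j\in\CC^i}v_i(j).
\]
In an ASHG, which we consider only in Section~\ref{sec:duplex}, the division is omitted.

A deterministic mechanism $\mathcal{M}$ maps a profile $\dd=(d_1,\ldots,d_n)$ of declared valuations to an outcome. True and declared valuations belong to the same class. We write $SW_\dd(\CC)$ for the sum of the utilities computed from $\dd$, and $\OPT(\dd)$ for its maximum over all outcomes. The mechanism is
\begin{itemize}
\item \emph{strategyproof} if $u_i(\mathcal{M}(v_i,\dd_{-i}))\ge u_i(\mathcal{M}(d_i,\dd_{-i}))$ for all $i$, $v_i$, $d_i$ and all declarations $\dd_{-i}$ of the others, where $u_i$ is computed from $v_i$;
\item \emph{acceptable} if $SW_\dd(\mathcal{M}(\dd))\ge0$ for all $\dd$.
\end{itemize}
Its \emph{approximation ratio} is the least $r\ge 1$ such that $\OPT(\dd)\le r\cdot SW_\dd(\mathcal{M}(\dd))$ for all $\dd$. The ratio is unbounded if there is no such $r$.

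\medskip
\noindent{\bf Graph representation.}
Give each pair $\{i,j\}$ the weight $d_i(j)+d_j(i)$, and let $\bar G_\dd$ be the graph on $N$ formed by the pairs of positive weight. For simple valuations this is the graph of \cite{FMZ17}.

A \emph{matching} $m$ is a partition of $N$ into pairs and singletons. We write $m(i)$ for the partner of $i$, with $m(i)=i$ if she is alone. In an FHG her utility is $v_i(m(i))/2$, whether she is alone or not. The total weight of the pairs of $m$ is therefore
\begin{equation}\label{eq:weight}
w_\dd(m)=\sum_{i\in N}d_i(m(i))=2\,SW_\dd(m).
\end{equation}
We call $m$ a matching \emph{of $\bar G_\dd$} if all its pairs are edges of $\bar G_\dd$. Splitting a pair of non-positive weight does not decrease $w_\dd$. Hence a maximum weight matching of $\bar G_\dd$ has maximum weight among all matchings.

\section{General valuations}\label{sec:general}

We start with the approximation bound, which does not involve incentives.

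\begin{theorem}\label{thm:apx}
In an FHG with general valuations $\dd$, every maximum weight matching $m$ of $\bar G_\dd$ satisfies $\OPT(\dd)\le 2\,SW_\dd(m)$.
\end{theorem}

\begin{proof}
Let $\CC$ be any outcome, and number the members of each coalition $C\in\CC$ by $0,\ldots,|C|-1$. For $t=1,\ldots,n!$, let $m_t$ give member $a$ of $C$ the partner $b\in C$ determined by
\[
a+b\equiv t \pmod{|C|}.
\]
The condition is symmetric in $a$ and $b$, so $m_t$ is a matching. As $t$ varies, $m_t(i)$ cycles through $\CC^i$, including $i$ herself. Since $|\CC^i|$ divides $n!$, every member of $\CC^i$ occurs equally often. Hence, by \eqref{eq:weight},
\[
SW_\dd(\CC)
=\sum_{i\in N}\frac{1}{n!}\sum_{t=1}^{n!}d_i(m_t(i))
=\frac{1}{n!}\sum_{t=1}^{n!}w_\dd(m_t)
\le w_\dd(m)
=2\,SW_\dd(m).\qedhere
\]
\end{proof}

For example, in a coalition of size four the rounds $t=1,2,3,4$ are
\[
01\,|\,23,\qquad 02\,|\,1\,|\,3,\qquad 03\,|\,12,\qquad 13\,|\,0\,|\,2.
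\]
Three perfect matchings would already cover all pairs. With these four rounds each agent is also alone once, which accounts for the term $d_i(i)=0$ in her average. The schedule is used only in the analysis and is never computed.

\section{Simple valuations}\label{sec:simple}

We now turn to the mechanism of \cite{FMZ17}. Fix any total order $\prec$ on the matchings of $N$ that does not depend on the declarations.

\begin{mechanism}
On input $\dd$, output the $\prec$-first among the maximum weight matchings of $\bar G_\dd$.
\end{mechanism}

\begin{lemma}\label{lem:sp}
For FHGs with simple valuations, $\mathcal{M}_\prec$ is strategyproof.
\end{lemma}

\begin{proof}
Let $m$ and $m'$ be the outputs on $\vv=(v_i,\dd_{-i})$ and $\dd=(d_i,\dd_{-i})$, and suppose that $i$ gains by declaring $d_i$. Then $v_i(m(i))=0$ and $v_i(m'(i))=1$, so $m\ne m'$. Since $d_i$ takes values in $\{0,1\}$, passing from $\vv$ to $\dd$ lowers the weight of no pair of $m$ and raises the weight of no pair of $m'$. Thus $m$ and $m'$ are both matchings of $\bar G_\vv$ and of $\bar G_\dd$, and
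\[
w_\vv(m)\le w_\dd(m)\le w_\dd(m')\le w_\vv(m')\le w_\vv(m),
\]
where the second and fourth inequalities hold by maximality. So $m$ and $m'$ tie on both inputs. The choice on $\vv$ gives $m\prec m'$ and the choice on $\dd$ gives $m'\prec m$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For FHGs with simple valuations and every fixed order $\prec$, the deterministic mechanism $\mathcal{M}_\prec$ is strategyproof and acceptable, and has approximation ratio at most $2$. For every $n\ge3$ the ratio is exactly $2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sp} gives strategyproofness and Theorem~\ref{thm:apx} gives the upper bound. The mechanism is acceptable because no utility is negative. For tightness, let agents $1,2,3$ value one another at $1$, and let all other values be $0$. The coalition $\{1,2,3\}$ has welfare $3\cdot\frac23=2$, while every matching has welfare at most $1$.
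\end{proof}

As in \cite{DG10,FMZ17}, a lexicographic order makes the mechanism efficient. List all pairs of agents as $e_0,\ldots,e_{L-1}$, and order the matchings by increasing $\sum_{e_h\in m}2^h$. If the edge $e_h$ of $\bar G_\dd$ has weight $w_h\in\{1,2\}$, give it the new weight $2^Lw_h-2^h$. The subtracted terms add up to less than $2^L$, so the output of $\mathcal{M}_\prec$ is the unique maximum weight matching for the new weights. These are integers with $O(n^2)$ bits, and Edmonds' algorithm \cite{E65} finds a maximum weight matching in an integer-weighted graph in polynomial time.

\section{Duplex valuations}\label{sec:duplex}

Theorem~\ref{thm:apx} allows negative values, but Lemma~\ref{lem:sp} does not extend to them, even if the matching is chosen by another rule.

\begin{proposition}\label{prop:duplex}
For ASHGs and FHGs with duplex valuations and $n\ge3$, every deterministic strategyproof mechanism that always outputs a matching has unbounded approximation ratio.
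\end{proposition}

\begin{proof}
Suppose the ratio is bounded. Then the output contains a pair of positive weight whenever such a pair exists. Let $I_1$ be the profile with $d_1(2)=d_2(3)=d_3(1)=1$ and all other values $0$. After rotating the names $1,2,3$, we may assume that the output on $I_1$ contains $\{1,2\}$.

Obtain $I_2$ from $I_1$ by setting $d_1(3)=-1$. In $I_2$, agent $1$ values only agent $2$ positively, and she can obtain this partner by declaring as in $I_1$. So the output on $I_2$ also contains $\{1,2\}$, and agent $2$ has utility $0$.

Obtain $I_3$ from $I_2$ by setting $d_2(1)=-1$. Now $\{2,3\}$ is the only pair of positive weight, so it belongs to the output. Thus, when the true profile is $I_2$, agent $2$ gains by declaring as in $I_3$, a contradiction.
\end{proof}

Mechanism $\mathcal{M}_2$ of \cite{FMZ17} always outputs a matching, so the proposition contradicts Theorem~6 of that paper. (We refer here to the June 2017 arXiv text only.) The manipulation can be seen directly. Take three agents in the order $1,2,3$, with $v_1(2)=v_2(3)=v_3(1)=1$, $v_3(2)=-1$ and all other values $0$. Agent $2$ is a sink in the sense of \cite{FMZ17}, so step 2b of $\mathcal{M}_2$ forms $\{1,2\}$ and leaves agent $3$ alone. If agent $3$ declares $d_3(2)=0$ instead, there is no sink, and step 2c forms $\{1,3\}$, which she strictly prefers.

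\section{Conclusion and future work}\label{sec:conclusion}

The approximation guarantee of the matching mechanism is an instance of the fact that an average does not exceed a maximum, once fractional utilities are read as averages over a round-robin schedule. Simple valuations are needed only for the incentive argument.

We leave two questions. For FHGs with simple valuations, \cite{FMZ17} gives a lower bound of $6/5$ for deterministic strategyproof mechanisms, and we do not narrow the gap to $2$. For duplex valuations, we do not know whether a deterministic strategyproof mechanism can achieve a ratio bounded by any function of $n$. By Proposition~\ref{prop:duplex}, it would sometimes have to form coalitions of three or more agents.

\end{document}
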